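# On the Privacy Loss of Standard Gossip in General Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard gossip, in which every informed node keeps pushing a message to random neighbors, is the basic protocol for information dissemination. For its source privacy in general networks, only the lower bounds common to all protocols have been available. This work studies its differential privacy level $\epsilon$ against an attacker who sees, in order, the senders of a random fraction $\alpha$ of the pushes. For any fixed tolerance level $\delta\in(0,1)$, the loss between two sources is governed by their *spreading area*, the expected least sum of informing times along a path joining them. The bounds match up to constant factors and an additive term $\ln^2\Delta$, where $\Delta$ is the maximum degree. Consequently $\epsilon=\Theta(D^2)$ in every bounded-degree network of diameter $D$, whereas private gossip has $\epsilon=\Theta(D)$. In the complete graph, $\epsilon=(1+\alpha)\ln n+O(1)$. For $\delta=0$, the loss is finite exactly when $\alpha$ is below an explicit threshold of the network. Finally, the area bounds are shown to survive wireless failures of any probability, as well as monitoring delays proportional to the area.

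## I. Introduction

A user who starts a rumor often wishes not to be recognized as its origin. Gossip protocols seem to help, since a message soon passes through many random relays. How much they help depends on the attacker, and differential privacy gives a measure that covers all inference methods at once.

Bellet, Guerraoui and Hendrikx [1] introduced this measure for gossip in complete graphs with curious nodes. They proved that standard gossip cannot keep $\epsilon$ bounded and $\delta$ away from 1 as the graph grows. Jin, Huang and Dai [2] considered general networks and an attacker who detects each push with probability $\alpha$. They showed that every protocol has $\epsilon=\Omega(D+\ln n)$ when $\delta<\alpha$. They also computed $\epsilon$ for *private gossip*, in which the message performs a single random walk. Guerraoui et al. [3] later gave guarantees against curious nodes in expanders, for protocols in which a sender may fall silent.

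Related work studies source estimators. Fanti and Viswanath [4] bound the probability that an eavesdropper with timestamps finds the source in a regular tree. Sridhar and Poor [5] use likelihood ratios for deterministic cascades. For random cascades, the likelihood is a sum over all hidden executions, and [6] replaces it by a proxy.

Thus, of the two protocols considered in [2], the privacy of the usual one has remained undetermined. We ask how much privacy is lost by keeping informed nodes active, and which feature of the network decides the loss. The contributions are as follows.

1. Upper and lower bounds on the loss of standard gossip are derived for every pair of sources in every network, in terms of the spreading area. For bounded degrees, the lower bound $\Omega(D)$ of [2] is raised to $\Omega(D^2)$, for every fixed $\delta<1$, and matched. To our knowledge, no upper bound was known before.
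2. The loss in the complete graph is found up to an additive constant.
3. The pairs $(G,\alpha)$ for which standard gossip is purely differentially private are characterized exactly.
4. The area bounds are extended, with unchanged constants, to wireless failures and to delayed monitoring.

Section II gives the model and Section III the main results. Sections IV and V treat wireless networks and delayed monitoring, and Section VI concludes. The proofs are in the appendices.

## II. System Model

### A. Gossip Protocol

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes, degrees $d_v$, maximum degree $\Delta$, distance $d(\cdot,\cdot)$ and diameter $D$. Initially only the source is informed. In an *action*, an informed node pushes the message to a uniformly random neighbor. Informed nodes stay active.

No node knows when the last node has been informed, so we let the actions continue afterwards. The description in [2] halts the process at that moment, although its formula for private gossip is derived for a walk that keeps running. Our upper bounds need this convention. With instant halting, a source at one end of a path graph would never let the other end be observed.

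### B. Time Model

Time is asynchronous: each informed node acts at the points of its own rate-one Poisson process. In the synchronous model of [2], the attacker sees round numbers. A node at distance $D$ from the source cannot act in the first $D$ rounds, so that model already forces $\delta\ge1-(1-\alpha)^D$ for every finite $\epsilon$.

### C. Threat Model

As in [2], each action is *reported* independently with probability $\alpha\in(0,1)$. The attacker knows $G$ and observes the sequence of senders of the reported actions, without times or receivers. For source $i$, let $\mathbb P_i$ be the law of the execution and $p^{(i)}$ the law of the observation.

### D. Privacy Model

**Definition 1.** For $i\ne j$, the *privacy loss* $\epsilon_\delta(i,j)\in[0,\infty]$ is the infimum of all $\epsilon\geq 0$ such that
$$p^{(i)}(S)\le e^{\epsilon}p^{(j)}(S)+\delta\quad\text{for every event }S.$$
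Put $\epsilon_\delta(G)=\max_{i\ne j}\epsilon_\delta(i,j)$.

Restricting the maximum to a subset of nodes gives the differential privacy within a candidate set of [2]. In asymptotic notation, $\alpha$ and $\delta$ are fixed, and a lower bound $\Omega(x)$ is asserted once $x$ exceeds a constant.

## III. Privacy of Standard Gossip in General Networks

### A. Positive Tolerance Level

Let $\tau(v)$ be the time at which $v$ is informed. All paths are simple. For a path $\gamma$ from $j$ to $i$, let $\gamma^\circ$ be its set of nodes other than $i$.

**Definition 2.** For an execution with source $i$, put
$$A=\min_{\gamma}\sum_{v\in\gamma^\circ}\tau(v),\qquad A^+=\min_{\gamma}\sum_{v\in\gamma^\circ}\big(\tau(v)+\ln(e\,d_v)\big),$$
where $\gamma$ ranges over the paths from $j$ to $i$. The *spreading area* is $W(i,j)=\mathbb E_iA$. Its degree-corrected version is $W^+(i,j)=\mathbb E_iA^+$.

The first sum is the area under the curve that counts the uninformed nodes of $\gamma$ over time. Neither quantity involves the attacker.

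**Theorem 1.** *There is an absolute constant $\kappa>0$ such that, for every network, all $i\ne j$ and all $\alpha,\delta\in(0,1)$,*
$$\kappa\alpha(1-\delta)^2\,W(i,j)-C\ \le\ \epsilon_\delta(i,j)\ \le\ \Big(16\Big\lceil\log_2\frac2\delta\Big\rceil+2\ln\frac1{1-\alpha}\Big)W^+(i,j),\tag{1}$$
*where $C$ depends only on $\alpha$ and $\delta$. Moreover,*
$$W^+(i,j)\le 20\,W(i,j)+24\sqrt{W(i,j)}\,\ln(e\Delta).\tag{2}$$

*Proof:* See Appendix A.

**Remark 1.** To imitate source $i$, source $j$ must first pass the message to $i$ unobserved. This is the secret message spreading of [2], and for private gossip it is the only cost. In standard gossip the relays stay active. Each must then remain silent until a rumor started at $i$ would have reached it, and the total duration of this silence is the area. The lower bound says that no other way of imitating $i$ is much cheaper, even though the attacker has no clock.

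**Remark 2.** By (2), the loss is $\Theta(W(i,j))$ whenever $W(i,j)\ge\ln^2(e\Delta)$. Some degree term is necessary. If $j$ is the center of a star and $i$ is a leaf, then $W(i,j)=1$. Yet the first report comes from $i$ with probability at least $\alpha$ under source $i$, and at most $1/(n-1)$ under source $j$.

Let $T=\max_{i,v}\mathbb E_i\tau(v)$ be the largest expected time to reach a given node.

**Corollary 1.** *Fix $\alpha,\delta\in(0,1)$.*

1. *In every network,*
$$\Omega\Big(D^2+T+\frac{\ln^2n}{\ln(\Delta+1)}\Big)\le\epsilon_\delta(G)\le O(DT).$$
2. *If $\Delta$ is bounded, then $\epsilon_\delta(i,j)=\Theta(d(i,j)^2)$, and hence $\epsilon_\delta(G)=\Theta(D^2)$. The pairwise estimate holds uniformly over all tolerance levels in $[e^{-d(i,j)},\delta]$.*
3. *In every network, the upper and lower bounds on $\epsilon_\delta(G)$ given by (1) are within a factor $O(\sqrt{\ln(e\Delta)})$.*

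*Proof:* See Appendix B, which also verifies the following table.

| Network | Private gossip ($\delta=0$) | Standard gossip ($\delta>0$ fixed) |
|---|---|---|
| Complete graph | $\Theta(\ln n)$ | $\Theta(\ln n)$ |
| Hypercube | $\Theta(\ln n)$ | $\Theta(\ln^2n)$ |
| Bounded-degree expander | $\Theta(\ln n)$ | $\Theta(\ln^2n)$ |
| Star | $\Theta(\ln n)$ | $\Theta(n)$ |
| Square grid | $\Theta(\sqrt n)$ | $\Theta(n)$ |
| Ring | $\Theta(n)$ | $\Theta(n^2)$ |

**Remark 3.** The first lower bound is always $\Omega(\ln n)$. Hence a bounded $\epsilon$ forces $\delta\to1$ along *every* sequence of growing networks, as [1] found for complete graphs. On the other hand, with bounded degrees the loss within the candidate set of a node and its neighbors is bounded independently of $n$. The bound $\Omega(T)$ also shows that a network in which standard gossip is slow necessarily has a large privacy loss.

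**Theorem 2.** *For fixed $\alpha,\delta\in(0,1)$, the complete graph has $\epsilon_\delta(K_n)=(1+\alpha)\ln n+O(1)$.*

*Proof:* See Appendix C.

**Remark 4.** For $\delta<\alpha$, every protocol has $\epsilon\ge\ln n-O(1)$ by [2, Theorem 1]. In the complete graph, standard gossip is therefore asymptotically within a factor $1+\alpha$ of the best possible $\epsilon$.

### B. Zero Tolerance Level

Private gossip has a finite loss at $\delta=0$ in every network [2]. Standard gossip instead has a phase transition. Let $\mathcal U$ be the family of nonempty proper subsets of $V$ that induce connected subgraphs. For $u\in U$, let $q_U(u)$ be the fraction of the neighbors of $u$ that lie in $U$, and put $b(U)=\sum_{u\in U}(1-q_U(u))$.

**Theorem 3.** *For every network and $\alpha\in(0,1)$, we have $\epsilon_0(G)<\infty$ if and only if $\alpha<\alpha_c(G)$, where*
$$\alpha_c(G)=\min_{U\in\mathcal U,\ u\in U}\ \frac{b(U)}{b(U)+\max\{n\,q_U(u)-|U|,\,0\}}.$$
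*Complete graphs have $\alpha_c=1$, and every network has $\alpha_c(G)\le\min_vd_v/(n-1)$.*

*Proof:* See Appendix D.

**Remark 5.** Complete graphs are thus the only networks in which standard gossip is purely private for all $\alpha<1$. For a fixed $\alpha$, all degrees must be linear in $n$. For $n\ge4$, the formula gives $1/(n-2)$ for the ring, $1/n$ for the star, and $1/2$ for the balanced complete bipartite graph. The observations that break pure privacy contain a long run of reports from one node, which is evidence that the informed set is still small.

## IV. Privacy-Spreading Tradeoff in Wireless Networks

In the wireless model of [2], transmissions and sensor reports both fail with probability $f$. An action is therefore delivered with probability $1-f$ and reported with probability $\alpha(1-f)$. We allow any fixed joint law for these two outcomes. They are independent of the receiver and of all other actions.

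**Theorem 4.** *The bounds (1) hold for every $f\in[0,1)$ with the same constants, where $W$ and $W^+$ are computed without failures.*

*Proof:* See Appendix E.

**Remark 6.** The tradeoff curves in [2] are drawn from a lower bound on $\delta$ that vanishes as $f\to1$. The actual loss behaves differently. The spreading time grows by the factor $1/(1-f)$, while all bounds of Corollary 1 stay unchanged. Interference hides more of the actions, but each delivery needs correspondingly more of them.

## V. Privacy of Standard Gossip in Delayed Monitoring

Let $f=0$, and suppose that the attacker misses the first $t$ actions and knows $t$.

**Theorem 5.** *The upper bound in (1) holds for every delay $t$. The lower bound holds for every $t\le\kappa(1-\delta)^3W(i,j)$.*

*Proof:* See Appendix F.

**Remark 7.** The asynchronous lower bound on $\delta$ in [2, Theorem 7] needs $t<D$ and is at most $\alpha/(\Delta^t(t+1)!)$. For standard gossip, the loss remains $\Omega(D^2)$ after a delay of a small constant times $D^2$. This range cannot be enlarged by more than a constant factor in general. In a ring, the expected number of actions needed to inform everyone is $\sum_{k<n}k<n^2/2$. A delay $t\ge n^2/(2\delta)$ therefore gives $\epsilon_\delta=0$ by Markov's inequality.

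## VI. Conclusions and Future Works

The source privacy of standard gossip is governed by the spreading area. With bounded degrees, keeping informed nodes active squares the privacy loss, and wireless failures do not change its order. Pure privacy holds only below an explicit detection threshold.

When $W(i,j)$ is much smaller than $\ln^2\Delta$, the bounds of Theorem 1 need not match, and the exact order remains open. The constants have not been optimized. The sharp dependence on $\alpha$ as $\alpha\to0$ is also open.

# Appendices

## Appendix A. Proof of Theorem 1

We use a slightly wider model, which will also cover Theorem 4. Each informed node acts at rate $\lambda\in[1,2)$. Each action is independently labeled as delivered, reported or both, so that each informed node makes deliveries at rate 1 and reports at rate $\alpha$. An action is delivered and unreported with probability $1-\alpha/\lambda\ge1-\alpha$. Section II is the case $\lambda=1$.

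Fix $i\ne j$, and abbreviate $W=W(i,j)$ and $W^+=W^+(i,j)$. The source is $i$ unless stated otherwise.

### 1) Preliminaries

Let $X_{uv}$ be the time from $\tau(u)$ to the first delivery from $u$ to its neighbor $v$. These variables are independent exponentials with means $d_u$, and $\tau(v)$ is the least $X$-weight of a directed path from $i$ to $v$. This is the usual first-passage representation. We call the minimizing path the *delivery path* of $v$. Since the first delivery takes mean time 1, we have $W\ge1$.

The first lemma is a form of a classical closure property from reliability theory [7].

**Lemma 1.** *Let $F=F(X)$ be $A$, $A^+$ or $\tau(v)$. For $a>0$ and integers $k\ge1$,*
$$\mathbb P(F(X/k)>a)\le\mathbb P(F>a)^k,\qquad \mathbb P(F\le a)\cdot\mathbb EF\le a.$$

*Proof.* The vector $X/k$ has the law of the coordinatewise minimum of $k$ independent copies of $X$, and $F$ is nondecreasing. This gives the first claim. Since $F(X)\le kF(X/k)$, it follows that $\mathbb P(F>ka)\le\mathbb P(F>a)^k$. Hence $\mathbb EF\le a\sum_{k\ge0}\mathbb P(F>a)^k$. ∎

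Given an integer $N\ge1$, the *head* of a path $\gamma$ from $j$ to $i$ consists of the first $N$ nodes of $\gamma^\circ$, or of all of them if there are fewer.

**Lemma 2.** *Let $\mathcal E_N$ be the event that every node informed by time $N/6$ has a delivery path with fewer than $N$ edges. Then $\mathbb P_i(\mathcal E_N)\ge1-2^{-N}$.*

*On $\mathcal E_N$, suppose that some node in the head of $\gamma$ is informed by time $N/6$. Then there is a path $\gamma'$ from $j$ to $i$ with at most $2N$ edges and*
$$\sum_{v\in\gamma'^{\circ}}\tau(v)\le\sum_{v\in\operatorname{head}(\gamma)}\tau(v)+\frac{N^2}6 .$$

*Proof.* A path with $N$ edges and senders $u_1,\dots,u_N$ has weight at most $s$ with probability at most $s^N/(N!\prod_k d_{u_k})$. The products $\prod_k d_{u_k}^{-1}$ sum to at most 1 over such paths from $i$. For $s=N/6$, we have $s^N/N!\le(e/6)^N\le2^{-N}$.

For the second claim, follow $\gamma$ to the given node, follow its delivery path back to $i$, and erase loops. Fewer than $N$ nodes other than $i$ are added to the head, and each has $\tau\le N/6$. ∎

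As observed in [8], a node is adjacent to at most three nodes of a shortest path. The degrees along such a path therefore sum to at most $3n$. This gives $\mathbb E_i\tau(v)\le3n$ and $W\le3n^2$. We also need a local version.

**Lemma 3.** *For integers $1\le k\le n/2$, the expected time until $k$ nodes are informed is at most $16k$.*

*Proof.* Let $U$ consist of $2k$ nodes nearest to $i$. Suppose that $w\in U$ and that all nodes strictly closer to $i$ have degree below $2k$. Take a shortest path $u_0=i,\dots,u_\ell=w$. All neighbors of $u_0,\dots,u_{\ell-2}$ lie in $U$, so the degrees of these nodes sum to at most $6k$. Adding the degree of $u_{\ell-1}$ gives $\mathbb E_i\tau(w)\le8k$.

If $U$ contains a node of degree at least $2k$, apply this to a nearest such node $w$. Once informed, $w$ informs new nodes at rate at least $1/2$ while fewer than $k$ nodes are informed. The total expected time is at most $10k$.

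Otherwise the estimate applies to every $w\in U$. The $k$-th smallest informing time in $U$ is at most $k^{-1}\sum_{w\in U}\tau(w)$, which has mean at most $16k$. ∎

### 2) Proof of (2)

Take $N=\lceil5\sqrt W\rceil\le6\sqrt W$. With probability at least $1/2$, both $A\le4W$ and $\mathcal E_N$ hold. On this event, consider a path attaining $A$. If it has more than $N$ edges, some node of its head has $\tau\le4W/N\le N/6$, and Lemma 2 applies. In either case,
$$A^+\le4W+N^2/6+2N\ln(e\Delta)\le10W+12\sqrt W\ln(e\Delta).$$
The second claim of Lemma 1 gives (2).

### 3) The upper bound

For a path $\gamma=(v_0=j,\dots,v_\ell=i)$, let $B_\gamma$ be the event that the first $\ell$ actions are the unreported deliveries $v_0\to v_1,\dots,v_{\ell-1}\to v_\ell$. These events are disjoint, and
$$\mathbb P_j(B_\gamma)\ge\frac1{\ell!}\prod_{v\in\gamma^\circ}\frac{1-\alpha}{d_v}.$$
Given $B_\gamma$, the process restarts from the informed set $\gamma$.

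Consider a sequence of labeled actions from source $i$, stopped when everyone is informed. Let $I_m$ be its informed set after $m$ actions. The same sequence is feasible from the initial set $\gamma$, with informed sets $I_m\cup\gamma$ and the same reports. Only the probability of choosing each sender changes, by the factor $|I_m|/|I_m\cup\gamma|$. After the sequence ends, the two processes have the same law. Hence, for every event $S$,
$$p^{(j)}(S)\ge\mathbb E_i\Big[\mathbf 1_S\sum_\gamma e^{-L(\gamma)}\Big],\qquad L(\gamma)=\ln\ell!+\sum_{v\in\gamma^\circ}\ln\frac{d_v}{1-\alpha}+\sum_{m\ge0}\ln\frac{|I_m\cup\gamma|}{|I_m|}.\tag{3}$$
It follows that $\epsilon_\delta(i,j)\le\epsilon$ whenever $\mathbb P_i(\min_\gamma L(\gamma)>\epsilon)\le\delta$.

Put $h(v)=\sum_{m:\,v\notin I_m}1/|I_m|$. Since $\ln(1+x)\le x$, the last sum in (3) is at most $\sum_{v\in\gamma^\circ}h(v)$. The $k$-th node of $\gamma^\circ$ to be informed has $h\ge1+\frac12+\dots+\frac1k\ge\ln k$. Thus $\ln\ell!\le\sum_{v\in\gamma^\circ}h(v)$ as well.

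Let $H(s)$ be the sum of $1/|I|$ over the actions up to time $s$, where $I$ is the informed set just before the action. Then $h(v)=H(\tau(v))$. Because $\lambda|I|(e^{1/|I|}-1)\le\lambda(e-1)<4$, the process $e^{H(s)-4s}$ is a supermartingale. By the maximal inequality, with probability at least $1-\delta/2$ we have $H(s)\le4s+\ln(2/\delta)$ for all $s$. On this event, every $\gamma$ satisfies
$$L(\gamma)\le\sum_{v\in\gamma^\circ}\Big(8\tau(v)+2\ln\frac2\delta+\ln\frac{d_v}{1-\alpha}\Big).\tag{4}$$

Let $k=\lceil\log_2(2/\delta)\rceil$. By Lemma 1 and Markov's inequality, with probability at least $1-\delta/2$ some $\gamma$ satisfies
$$\sum_{v\in\gamma^\circ}\big(\tau(v)/k+\ln(e\,d_v)\big)\le2W^+.$$
For this path, the right side of (4) is at most $\big(8k+\ln\frac1{1-\alpha}\big)\cdot2W^+$, as required.

### 4) The lower bound

The attacker will use the first few observed nodes as a clock. Set
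$$\eta=\frac{1-\delta}5,\qquad N=\lfloor\sqrt{\eta W}\rfloor,\qquad r=\Big\lfloor\frac{\eta N}{1000}\Big\rfloor .$$
By enlarging $C$, we may assume that $W$ exceeds any required constant depending on $\alpha$ and $\delta$. In particular, $r\ge2/\alpha$ and $2^{-N}\le\eta$. From $W\le3n^2$ we get $2r\le n/2$.

*The test.* Let $R$ be the set of the first $r$ distinct nodes observed. Let $\sigma$ be the first time by which all of $R\cup\{i\}$ has been observed. For $v\notin R$, let $Y_v$ count the reports from $R$ after $\sigma$ and before the next report from $v$. These counts depend only on the observed sequence. Define
$$S=\Big\{\sum_{v\in\operatorname{head}(\gamma)\setminus R}Y_v\ge\frac{\alpha rN^2}{48}\ \text{ for every path }\gamma\text{ from }j\text{ to }i\Big\}.$$

*Source $i$.* By Lemma 3, it takes mean time at most $32r$ to inform $2r$ nodes. From then on, new nodes are observed at rate at least $\alpha r$ until $R$ is complete. Node $i$ is observed at rate $\alpha$. Therefore
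$$\mathbb E_i\sigma\le32r+2/\alpha\le34r.\tag{5}$$
Each of the following events has probability at least $1-\eta$.

- (a) $A\ge N^2$, by Lemma 1 with $a=\eta W$.
- (b) $\mathcal E_N$, by Lemma 2.
- (c) $\sigma\le N/24$, by (5) and Markov's inequality.
- (d) For all $s\ge N/24$, at least $\alpha rs/2$ reports from $R$ fall in $(\sigma,\sigma+s]$.

For (d), the reports from $R$ after the stopping time $\sigma$ form a Poisson process of rate $\alpha r$. The claim follows from the strong law of large numbers, since $\alpha rN$ is large.

Suppose that (a)–(d) hold, and let $\gamma$ be any path from $j$ to $i$. We claim that
$$\sum_{v\in\operatorname{head}(\gamma)}\tau(v)\ge N^2/6.$$
If the head is all of $\gamma^\circ$, this follows from (a). Otherwise the head has $N$ nodes, and the claim is clear if they all have $\tau>N/6$. In the remaining case, Lemma 2 and (a) bound the sum below by $5N^2/6$.

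The nodes of the head with $\tau(v)\ge N/12$ therefore contribute at least $N^2/12$ to this sum. By (c), each such node lies outside $R$ and has $\tau(v)-\sigma\ge\tau(v)/2\ge N/24$. It cannot be reported before $\tau(v)$, so (d) gives $Y_v\ge\alpha r\tau(v)/4$. Summing over these nodes shows that $S$ holds. Thus
$$p^{(i)}(S)\ge1-4\eta=\delta+\eta.$$

*Source $j$.* Node $i$ is informed by time $\sigma$. Its delivery path $\gamma^*$ from $j$ is determined by the execution up to $\sigma$, and all nodes of $\gamma^*$ are informed at that time. Condition on the execution up to $\sigma$. The nodes of $R\cup\gamma^*$ then report according to independent Poisson processes of rate $\alpha$.

Let $M=|\operatorname{head}(\gamma^*)\setminus R|\le N$. For $1\le m\le M$, let $Z_m$ count the reports from $R$ made while exactly $m$ of these $M$ nodes have been silent since $\sigma$. The $Z_m$ are independent, and
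$$\mathbb P(Z_m\ge g)=(1+m/r)^{-g}\quad(g=0,1,\dots),\qquad \sum_{v\in\operatorname{head}(\gamma^*)\setminus R}Y_v=\sum_{m=1}^MmZ_m.$$
As $m,r\le N$, we have $\ln(1+m/r)\ge m/(2N)$. Hence $\mathbb P(mZ_m\ge y)\le e^{-y/(2N)}$ for all $y\ge0$, and so $\mathbb E\,e^{mZ_m/(4N)}\le2$. Markov's inequality yields
$$p^{(j)}(S)\le2^N e^{-\alpha rN/192}.$$

Combining the two estimates,
$$\epsilon_\delta(i,j)\ge\frac{\alpha rN}{192}-N\ln2+\ln\eta.$$
For large $W$ we have $rN\ge\eta^2W/2000$, while $N\le\sqrt W$. This proves the lower bound. ∎

## Appendix B. Proof of Corollary 1

*Part 1, lower bound.* Every path from $j$ contains $j$, so $\max_{i,j}W(i,j)\ge T$.

Next let $d=d(i,j)$ and $N=\lceil d/2\rceil$. Every path from $j$ to $i$ contains at least $d/2$ nodes at distance at least $N$ from $i$. On $\mathcal E_N$, which has probability at least $1/2$, each of them has $\tau>d/12$. Therefore
$$W(i,j)\ge d(i,j)^2/48.\tag{6}$$

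The informed set $I(s)$ at time $s$ grows at rate at most $|I(s)|$, so $\mathbb E_i|I(s)|\le e^s$. Let $n\ge8$, $s=\frac13\ln n$ and $k=\lfloor s/\ln(\Delta+1)\rfloor$. A ball of radius $k$ has at most $n^{1/3}$ nodes. The expected number of nodes within distance $k$ of $I(s)$ is thus at most $n^{2/3}\le n/2$. Hence some $j$ is farther than $k$ from $I(s)$ with probability at least $1/2$. On that event, the first $k+1$ nodes of every path from $j$ to $i$ have $\tau>s$. This gives $W(i,j)\ge\ln^2n/(18\ln(\Delta+1))$. Now apply (1).

*Part 1, upper bound.* Taking $s=\ln(n/2)$ in $\mathbb E_i|I(s)|\le e^s$ gives $T\ge\frac12\ln(n/2)$. Together with $T\ge1$, this yields $\ln(e\Delta)\le4T$. A shortest path then gives $W^+(i,j)\le5DT$.

*Part 2.* The lower bound follows from (6), since the loss is nonincreasing in the tolerance level. For the upper bound, let the tolerance level be $\delta'\ge e^{-d}$. The informing times on a fixed shortest path are bounded by one sum of $d$ independent exponentials with means at most $\Delta$. This sum exceeds $y$ with probability at most $2^de^{-y/(2\Delta)}$. Take $y=2\Delta(d+\ln(2/\delta'))$ and apply (3) and (4) to this path. The resulting bound is $O(\Delta d^2)$.

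*Part 3.* Combine (2) with $\max_{i,j}W(i,j)\ge T\ge\ln(e\Delta)/4$. ∎

*The table.* Part 2 covers the expander, the grid and the ring. The star has $D=2$ and $n-1\le T\le3n$, so Part 1 applies. Theorem 2 covers the complete graph.

For the $m$-dimensional hypercube, Fill and Pemantle [9] proved that an infection crossing each edge at rate 1 covers the cube within an absolute constant time, with probability tending to 1. Standard gossip is this process slowed by the factor $m$. Lemma 1 gives $T=O(m)$, and $D=m$.

For private gossip, [2, Theorem 2] gives $\epsilon=\max_{i\ne j}\ln(1/P(j\to i))$, where $P(j\to i)$ is the probability that the walk from $j$ reaches $i$ unreported. Following one shortest path gives the listed upper bounds. In the hypercube, one sums over all shortest paths instead. The matching lower bounds are the bound $\Omega(D+\ln n)$ of [2].

## Appendix C. Proof of Theorem 2

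*Upper bound.* Describe a reported action by its sender and receiver, and an unreported action by its receiver only. Suppose that the informed set $I$ has $k$ nodes. Each feasible reported action has probability $\alpha/(k(n-1))$. An unreported action with receiver $w$ has probability $(1-\alpha)/(n-1)$ if $w\notin I$, and $(1-\alpha)(1-1/k)/(n-1)$ if $w\in I$.

Adding $j\notin I$ to the informed set multiplies the probability of each such reported action by $k/(k+1)\ge e^{-1/k}$. It does not decrease the probability of an unreported action unless the receiver is $j$. In that case the factor is at least $1/2$, and the two informed sets agree from then on.

With probability $(1-\alpha)/(n-1)$, source $j$ begins with an unreported push to $i$. As in (3), it follows that
$$p^{(j)}(S)\ge\frac{1-\alpha}{2(n-1)}\,\mathbb E_i\big[\mathbf 1_Se^{-Z}\big],$$
where $Z$ is the sum of $1/|I|$ over the reported actions up to time $\tau(j)$.

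The times spent with $k$ informed nodes are independent exponentials with means $\mu_k=\frac{n-1}{k(n-k)}\le\frac1k+\frac1{n-k}$. The difference $Z-\alpha\tau(j)$ is the final value of a stopped martingale. Its second moment is
$$\alpha\,\mathbb E_i\int_0^{\tau(j)}\frac{ds}{|I(s)|}\le\sum_{k<n}\frac{\mu_k}k\le3.$$
The time to inform $\lceil n/2\rceil$ nodes has mean at most $\ln n+1$ and bounded variance. After that, $j$ is reached at rate at least $1/2$. Hence $Z\le\alpha\ln n+O(1)$ with probability at least $1-\delta$, which proves the upper bound.

*Lower bound.* As in [1], we use the fact that $i$ is seen before $j$ is informed. Let $\eta=(1-\delta)/3$ and $K=\lfloor\alpha\eta n/2\rfloor$. Let $S$ be the event that $i$ appears among the first $M$ reports and $j$ does not appear among the first $K$ reports.

Under source $i$, the first report of $i$ occurs at an exponential time of rate $\alpha$. The expected number of actions by time $s$ is at most $e^s$. So a constant $M=M(\alpha,\delta)$ makes the first condition fail with probability at most $\eta$. The expected number of actions up to the $K$-th report is $K/\alpha$, and each reaches $j$ with conditional probability at most $1/(n-1)$. So the second condition also fails with probability at most $\eta$. Thus $p^{(i)}(S)\ge\delta+\eta$.

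Under source $j$, the event $S$ requires an index $m$ with three properties:

- Fewer than $M$ of the first $m-1$ actions are reported.
- Action $m$ has receiver $i$.
- None of the actions $m+1,\dots,K$ is a reported action of $j$.

At most $s$ nodes are informed before action $s$, so that action is a reported action of $j$ with conditional probability at least $\alpha/s$. Therefore
$$p^{(j)}(S)\le\frac1{n-1}\sum_{m\ge1}\mathbb P\big(\mathrm{Bin}(m-1,\alpha)<M\big)\Big(\frac{m+1}{K+1}\Big)^\alpha=O(n^{-1-\alpha}).$$
The lower bound follows. ∎

## Appendix D. Proof of Theorem 3

Discard the actions that are neither reported nor inform a new node. With informed set $U$, the remaining actions have total rate $\alpha|U|+(1-\alpha)b(U)$. Call such an action a *growth step* if it informs a new node, and a *stay* otherwise. Every stay is reported. A stay with sender $u$ has probability
$$\rho(U,u)=\frac{\alpha\,q_U(u)}{\alpha|U|+(1-\alpha)b(U)},\qquad\text{so that }\rho(V,u)=\frac1n.$$
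The condition $\alpha<\alpha_c(G)$ says exactly that $\rho(U,u)<1/n$ for all $U\in\mathcal U$ and $u\in U$.

For a finite word $x$, write $p^{(i)}(x)$ for the probability that the observation begins with $x$. In this appendix, constants may depend on $G$ and $\alpha$, but not on the word or its length.

**Lemma 4.** *Let $U_0$ be a connected set, $x$ a word of length $m$, and $\beta\in[1/n,1]$. Suppose that $\rho(U,u)<\beta$ whenever $U_0\subseteq U\in\mathcal U$ and $u\in U$ is a letter of $x$. Starting from the informed set $U_0$, the reports begin with $x$ with probability at most $C_\beta\beta^m$.*

*Proof.* There are finitely many pairs $(U,u)$, so those with $\rho(U,u)<\beta$ satisfy $\rho(U,u)\le\theta\beta$ for one $\theta<1$. Consider a trajectory that produces $x$ and ends with its last letter. It is determined by its list of growth steps and by the number of stays in each proper subset visited. There are finitely many such lists, each of length below $n$.

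The trajectory has at least $m-n$ stays. If $g$ of them occur in proper subsets, its probability is at most $\beta^{m-n}\theta^g$. Summing over the numbers of stays gives at most $\beta^{m-n}(1-\theta)^{-n}$ for each list. ∎

*The case $\alpha<\alpha_c$.* Lemma 4 gives $p^{(i)}(x)=O(n^{-m})$ for all words of length $m$. Any source $j$ informs everyone before the first report with positive probability, so $p^{(j)}(x)=\Omega(n^{-m})$. The ratio of the two laws is therefore bounded on cylinder events. By the monotone class theorem, it is bounded on all events.

*The case $\alpha\ge\alpha_c$.* Choose $u$ with
$$\rho^*:=\max\{\rho(U,u):u\in U\in\mathcal U\}\ge1/n.$$
Let $U^*$ be maximal under inclusion among the maximizers, and take $j\notin U^*$. Let $x_m$ list the nodes of $U^*$ once each and then repeat $u$ a further $m$ times.

Since $\rho^*>0$, the connected set $U^*$ has at least two nodes, and each of them can make a stay. With positive probability, source $u$ informs exactly $U^*$ unobserved and then produces the initial list by stays. Hence $p^{(u)}(x_m)=\Omega((\rho^*)^m)$.

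Under source $j$, the informed set after the initial list contains $U^*\cup\{j\}$. Every $U\in\mathcal U$ containing this set has $\rho(U,u)<\rho^*$, by the maximality of $U^*$.

If $\rho^*>1/n$, Lemma 4 applies with some $\beta<\rho^*$ and gives $p^{(j)}(x_m)=O(\beta^m)$.

If $\rho^*=1/n$, it gives $p^{(j)}(x_m)=O(n^{-m})$. In this case source $u$ has $m$ disjoint ways to produce the final run. For any $0\le g<m$, it can make $g$ stays in $U^*$, inform everyone unobserved, and make $m-g$ stays in $V$. Thus $p^{(u)}(x_m)=\Omega(m\,n^{-m})$.

In both cases $p^{(u)}(x_m)/p^{(j)}(x_m)\to\infty$, so $\epsilon_0(G)=\infty$.

*The bounds on $\alpha_c$.* In a complete graph, $n\,q_U(u)=n(|U|-1)/(n-1)\le|U|$, so $\alpha_c=1$. In any other network, let $u$ have minimum degree, and let $U$ consist of $u$ and its neighbors. Then $U\in\mathcal U$, $q_U(u)=1$, $|U|=d_u+1$ and $b(U)\le d_u$. This gives $\alpha_c\le d_u/(n-1)$. ∎

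## Appendix E. Proof of Theorem 4

Discard the actions that are neither delivered nor reported, and measure time in units of $1/(1-f)$. The observation is unchanged. Each informed node now makes deliveries at rate 1 and reports at rate $\alpha$, so it acts at a total rate $\lambda\in[1,1+\alpha]$. The rescaled informing times have the same law as for $f=0$. This is the model of Appendix A. ∎

## Appendix F. Proof of Theorem 5

For the upper bound, redefine $B_\gamma$ as the event that the first $\ell$ actions follow $\gamma$ and that actions $t+1,\dots,t+\ell$ are unreported. Report labels are independent of the pushes. These events are therefore still disjoint and have the same probabilities. Given $B_\gamma$, the observation has the law of the process started from $\gamma$ and monitored with delay $t$. Hence (3) holds for delayed observations, and the rest of the proof is unchanged.

For the lower bound, define $R$, $\sigma$ and $Y_v$ from the delayed observation. Only (5) needs to be checked. Once $2r$ nodes are informed, the first $t$ actions are completed within a further mean time of at most $t/(2r)$. If $t\le r^2$, then
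$$\mathbb E_i\sigma\le32r+r/2+2/\alpha\le34r.$$
For large $W$ we have $r^2\ge\eta^3W/(2\cdot10^6)$. So $t\le r^2$ holds throughout the stated range, provided that the absolute constant $\kappa$ is small enough. ∎
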